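# The Optimal Stochastic Exponent for Renting Edge Resources Competitively on Every Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service rents one of two levels of edge capacity, forwards unserved requests to the cloud, and pays $W$ for each round trip between the levels. The Better-Late-than-Never (BLTN) policy of Madnaik, Moharir and Karamchandani is competitive for adversarial arrivals. For i.i.d. arrivals with a strictly better level, its excess cost per slot over the optimal online policy is exponentially small in $W$. We determine how small this excess can be for policies that, like BLTN, pay at most $\rho\cdot\mathrm{OPT}+B$ on every time interval. For fixed $\rho$, large $W$ and $B=O(W)$ above an explicit threshold, and apart from three boundary values of $\rho$, the deterministic optimum is $\Theta(We^{-\theta(B-R)})$ at every attainable ratio. Here $\theta$ solves a scalar equation and $R$ has a closed form. One policy attains this bound without knowing the arrival law, and it improves exponentially on BLTN at the same $(\rho,B)$. For randomized policies we find the optimum up to a polynomial factor when $B/W$ is a sufficiently large constant.

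## 1 Introduction

A service provider that rents edge capacity on short contracts must balance rent against the latency of the cloud, while paying for every change of capacity. Under steady traffic it should settle on the better level. When traffic changes it should react, however long the steady period has lasted. These goals conflict, because steady random traffic occasionally looks like a change.

Madnaik, Moharir and Karamchandani [1] address both goals with the BLTN policy. They bound its competitive ratio and show that its excess cost under i.i.d. arrivals decays exponentially in the switch cost. Their simulations show that it copes with changing traffic, and they attribute this to its emphasis on recent arrivals. They give no lower bound for stochastic arrivals.

We ask how far their stochastic guarantee can be improved without losing this robustness. A competitive ratio measured from the first slot does not capture it, since a long steady period can pay for a long failure to react. We therefore require the adversarial guarantee on every interval. BLTN meets this requirement.

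### 1.1 Our Contributions

The results concern the two-level model with fixed prices, a fixed non-boundary ratio $\rho$, large $W$ and $B=O(W)$.

- We give a lower bound on the i.i.d. excess cost of every deterministic policy with the interval guarantee, even one that knows the arrival law. Our policy, As-Late-As-Possible (ALAP), matches it within a constant factor when one level is strictly better and $B$ exceeds an explicit threshold. The threshold is necessary up to an additive constant.
- We identify the exact exponent of BLTN and show that ALAP beats it under the same adversarial guarantee. In the worst case over arrival laws, BLTN has excess $\Omega(1/W)$. The optimum is exponentially small, and we determine it within a constant factor.
- We give a lower bound for randomized policies. It is tight within a factor $O(W^3)$ when $\rho$ exceeds an explicit value and $B/W$ is a large enough constant. Randomization changes $R$ but not $\theta$.

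### 1.2 Related Work

The closest results are the Hoeffding-type upper bounds for BLTN [1] and RetroRenting [2]. In a related hosting model, Prakash et al. [3] show that RetroRenting has linear regret under i.i.d. arrivals. They obtain constant regret with perturbed-leader policies, whose competitive ratio is measured from the first slot and has a bound that grows with the fetch cost. We know of no earlier determination of the best excess cost under an interval guarantee.

The model is a two-state metrical task system [4], and optimal ratios for related two-state problems appear in [5, 6]. Daniely and Mansour [7] combine a competitive ratio with adversarial regret bounds on every interval. Requiring guarantees on every interval is standard in strongly adaptive learning [8].

We use several known ideas.

- Work functions, and the adversary that always charges the policy's current state, come from [4].
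- Moving probability linearly with the cost difference, and proving lower bounds against a reference trajectory, appear in [6, 9, 10].
- Following advice while keeping a reserve for future switches is used in [11].
- BLTN is a pair of CUSUM tests [12], so its exact exponent follows from a classical run-length calculation. Our question parallels the trade-off between delay and false alarms in change detection [13].

The new ingredient is the exact reserve, which depends on the whole future of the game.

## 2 Setting

We use the model of [1]. In slot $t$ the policy chooses a level $r_t\in\{H,L\}$ using past arrivals, and then $x_t\in\mathbb Z_{\ge0}$ requests arrive. The initial level is $r_0=L$. We write $\bar r$ for the level other than $r$.

### 2.1 Cost Model and Constraints

The rents are $0<c_L<c_H$ and the integer capacities are $\kappa_L<\kappa_H$. Their differences satisfy $\Delta\kappa>\Delta c$. Leaving level $r$ costs $w_r>0$, and $W=w_H+w_L$. The cost in slot $t$ is
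$$C_t=\ell_{r_t}(x_t)+w_{r_{t-1}}\mathbf 1\{r_t\ne r_{t-1}\},\qquad \ell_r(x)=c_r+(x-\kappa_r)^+ .$$
Put
$$d_r=\ell_r-\ell_{\bar r},\quad \delta_H=\Delta c,\quad \delta_L=\Delta\kappa-\Delta c,\quad \gamma_r=c_{\bar r}/\delta_r,\quad A=\gamma_H+\gamma_L .$$
The worst arrivals for the two levels are $\hat x_H=0$ and $\hat x_L=\kappa_H$. For all $x$,
$$d_r(x)\le\delta_r,\qquad \ell_{\bar r}(x)\ge\gamma_r\delta_r\ge\gamma_r d_r(x), \tag{1}$$
with equality throughout at $x=\hat x_r$.

### 2.2 Performance Metrics

Let $\mathrm{OPT}(s,t)$ be the least cost of any schedule of levels for slots $s,\dots,t$, with a free choice of initial level. A policy is **$(\rho,B)$-robust** if, for every arrival sequence and all $s\le t$,
$$\sum_{i=s}^t C_i\le\rho\,\mathrm{OPT}(s,t)+B .$$
For a randomized policy, $C_i$ denotes the expected cost on the given sequence.

Suppose arrivals are i.i.d. with a law $\mu$ of finite mean. The **excess cost** of a policy $\mathcal P$ is
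$$\mathcal E(\mathcal P,\mu)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E C_t-\min_j\mathbb E\ell_j(X).$$
The ratio $\sigma^{\mathcal P}(T)$ to the optimal online policy studied in [1] has limit superior $1+\mathcal E/\min_j\mathbb E\ell_j$.

Define
$$\varepsilon=\rho-1,\quad K=\varepsilon(1+A),\quad m=1-\varepsilon A,\quad a_r=1-\varepsilon\gamma_r,\quad \xi_r=\ell_r-\rho\,\ell_{\bar r}.$$
Level $r$ is **exposed** if $a_r>0$ and **safe** if $a_r<0$. Staying forever at an exposed level violates the ratio $\rho$ on some input.

**Assumption 1.** The rents, the capacities, $\rho>1$, $w_H/W\in(0,1)$ and a constant $M$ are fixed. We have $B\le MW$, and $W$ is sufficiently large. Neither $a_H$ nor $a_L$ is zero, and at least one level is exposed.

This assumption is in force throughout. Constants, and the meaning of "sufficiently large", may depend on the fixed quantities. In statements about a single law they may also depend on $\mu$.

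If $\mathbb Ed_r(X)\le0$, then $\mathbb E\xi_r(X)<0$. In that case let $\theta=\theta_r(\mu)$ be the positive root of
$$\mathbb E\exp\big(\theta\,\xi_r(X)\big)=1. \tag{2}$$
If $\xi_r(X)\le0$ almost surely, set $\theta=\infty$ and read $e^{-\infty}$ as $0$. Level $r$ is **strictly better** if the gap $G=-\mathbb Ed_r(X)$ is positive.

## 3 Policies

### 3.1 Better Late than Never (BLTN)

At level $r$, BLTN updates a counter by $z\leftarrow(z+d_r(x_t))^+$. When $z>W$, it switches and resets $z$ to zero [1].

### 3.2 As Late As Possible (ALAP)

For any policy, define two **debts** by $u_H(0)=u_L(0)=0$ and
$$\tilde u_j=u_j(t-1)+C_t-\rho\ell_j(x_t),\qquad u_j(t)=\max\{0,\ \tilde u_j,\ \tilde u_{\bar j}-\rho w_{\bar j}\}. \tag{3}$$
By induction, $u_j(t)$ is the largest value of "policy cost minus $\rho$ times schedule cost" over intervals ending at $t$ and schedules ending at $j$. The interval may be empty, and the schedule may finish with a switch to $j$. Hence a policy is $(\rho,B)$-robust exactly when its debts never exceed $B$.

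ALAP has a limit $h_r$ and a release test for each level.

*Both levels exposed, with $K>2$.* Set
$$\tilde\tau=\frac{W+\Delta\kappa}{K-1},\qquad \tilde D_r=a_r(\tilde\tau+\delta_r),\qquad y_r=B-w_r-(\tilde D_{\bar r}-\varepsilon w_{\bar r})^+,$$
$$h_r=y_r-a_r\delta_r,\qquad g_r=y_{\bar r}-w_r-\tilde D_{\bar r}.$$
Level $r$ is released when $u_r\le g_r$.

*One level exposed.* For the exposed level $r$, set $y_r=B-w_r$ and $h_r=y_r-a_r\delta_r$. This level is always released. The safe level has limit $\infty$ and is released when both debts are zero.

> **Algorithm 1 (ALAP).** Set $r_1=L$. After slot $t$, with $r=r_t$:
> 1. Update the debts by (3).
> 2. If $t$ is a power of two, let the *leader* be a level $j$ minimizing $\sum_{i\le t}\ell_j(x_i)$.
> 3. Switch if $u_{\bar r}>h_r$, or if the leader is $\bar r$ and $r$ is released.

A randomized variant is defined in Appendix B.5.

## 4 Main Results and Discussion

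If both levels are exposed and $K>1$, let $D_r=a_rW/(K-1)$. If only one is exposed, let $D_H=D_L=0$. Define the **reserve** $R_r$ and the threshold $B_0$ by
$$R_r=w_r+(D_{\bar r}-\varepsilon w_{\bar r})^+,\qquad B_0=\max_r\,(w_{\bar r}+D_r+R_r).$$
Let $\mu^\circ$ be the law on $\{0,\kappa_H\}$ with mass $\Delta c/\Delta\kappa$ at $\kappa_H$. The two levels tie under this law.

**Theorem 1.** *If both levels are exposed, assume $K>2$. Let $B\ge B_0+4\Delta\kappa$. In (a) and (b), let $r$ be strictly better under $\mu$.*

*(a) Every deterministic $(\rho,B)$-robust policy, even one designed for $\mu$, has*
$$\mathcal E(\mathcal P,\mu)=\Omega\big(We^{-\theta(B-R_r)}\big).$$

*(b) ALAP is $(\rho,B)$-robust, and*
$$\mathcal E(\mathrm{ALAP},\mu)=O\big(We^{-\theta(B-R_r)}\big).$$

*(c) Over deterministic $(\rho,B)$-robust policies and all arrival laws,*
$$\inf_{\mathcal P}\sup_\mu\mathcal E(\mathcal P,\mu)=\Theta\Big(W\max_j e^{-\theta_j(\mu^\circ)(B-R_j)}\Big),$$
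*and ALAP attains this order.*

The first term of $R_r$ pays for leaving $r$. The second arises because the policy must also be able to afford a long enough stay at $\bar r$. Otherwise an adversary can keep it switching until a debt exceeds $B$.

The hypotheses on $K$ and $B$ are close to necessary.

**Proposition 1.** *If both levels are exposed, a deterministic $(\rho,B)$-robust policy exists only if $K\ge2$ and $B\ge B_0-\rho c_H$. If only one is exposed and $B<B_0-\rho c_H$, no such policy ever switches into the exposed level.*

The condition $K>2$ reads $\rho>1+2/(1+A)$. Its right side is the large-$W$ limit of the ratio in [1, Theorem 1(a)]. Next we compare ALAP with BLTN. Let $\theta_1$ be defined by (2) with $d_r$ in place of $\xi_r$.

**Theorem 2.** *Let $K>2$.*

*(a) BLTN is $(\rho,O(W))$-robust. Every $B$ for which it is $(\rho,B)$-robust satisfies $B\ge B_0+4\Delta\kappa$.*

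*(b) If $r$ is strictly better, then $\mathcal E(\mathrm{BLTN},\mu)=\Theta(We^{-\theta_1W})$. If ALAP uses a pair $(\rho,B)$ for which BLTN is robust, then*
$$\mathcal E(\mathrm{ALAP},\mu)=O(e^{-\theta w_{\bar r}})\cdot\mathcal E(\mathrm{BLTN},\mu).$$

*(c) $\mathcal E(\mathrm{BLTN},\mu^\circ)=\Omega(1/W)$.*

The bound in [1, Theorem 2] degenerates as the levels approach a tie. Theorem 2(c) shows that BLTN really does lose its exponential guarantee there, and Theorem 1(c) shows that this loss is avoidable.

For randomized policies the reserve becomes
$$R'_r=a_r^+w_r+\Big(\frac{W(m^+)^2}{2K}-Kw_{\bar r}\Big)^+ .$$

**Theorem 3.** *Let $r$ be strictly better under $\mu$.*

*(a) If $B>R'_r$, every randomized $(\rho,B)$-robust policy has excess $\Omega\big(W^{-1}e^{-\theta(B-R'_r)}\big)$.*

*(b) Let $\rho>1+1/(1+2A)$. There is a constant $M_0$, independent of $M$ and $\mu$, such that for $B\ge M_0W$ some randomized $(\rho,B)$-robust policy that does not know $\mu$ has excess $O\big(W^2e^{-\theta(B-R'_r)}\big)$.*

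## 5 A Numerical Example

Take $c_L=1$, $c_H=2$, $\kappa_L=1$, $\kappa_H=4$, $w_H=w_L=W/2$ and $\rho=7/4$. Then $R_H=W/2$, $R'_H=W/8$ and $B_0=6W/5$. By (10) below, BLTN needs $B\ge5W/4-O(1)$, so we take $B=5W/4$.

Let arrivals be $0$ or $4$ with equal probability, so that $H$ is strictly better. Equation (2) reads $e^{\theta/4}+e^{-5\theta}=2$, which gives $\theta\approx2.77$. The table lists the rate $\eta$ in $e^{-\eta W+o(W)}$.

| Bound or policy | $\eta$ |
|---|---|
| Upper bound for BLTN in [1] | 0.056 |
| BLTN, exact | 0.48 |
| ALAP, optimal among deterministic policies | 2.08 |
| Limit that no randomized policy can exceed | 3.12 |

## 6 Conclusion

In the regime of Theorem 1, the best stochastic guarantee compatible with robustness on every interval is determined by the root $\theta$ and the reserve $R_r$. ALAP attains it and BLTN does not. We have not settled the boundary cases $K=2$ and $a_r=0$, or the regime $B/W\to\infty$. For randomized policies, the polynomial factor and the range $B<M_0W$ remain open.

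# Appendix

## A Proof Outlines

**Lower bounds.** An adversarial continuation shows that a robust policy at level $r$ must keep $u_{\bar r}\le B-R_r+O(1)$. Random arrivals would push this debt past that value at a rate of order $e^{-\theta(B-R_r)}$, and each occurrence forces a switch.

**Upper bounds.** ALAP leaves the leader only when the debt comes within $O(1)$ of that value. An invariant shows that it can remain robust afterwards and return within $O(W)$ slots. Each return has a constant chance of escaping the debt that it inherits.

The randomized proofs follow the same plan with $R'_r$ in place of $R_r$.

## B Proofs

### B.1 Preliminaries

Write $f_r=\varepsilon(1+\gamma_r)$. Direct calculation gives
$$a_r+f_r=\rho,\quad f_r-a_{\bar r}=K-1,\quad a_H+a_L=2-K+\varepsilon,\quad f_Hf_L-a_Ha_L=\rho(K-1).$$
By (1),
$$\xi_r\le a_r\delta_r,\qquad \xi_r\le a_rd_r,\qquad \xi_r\le a_r\frac{\ell_r}{1+\gamma_r}. \tag{4}$$
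Under i.i.d. arrivals, $r_t$ is independent of $X_t$. So if $\mathbb Ed_r\le0$,
$$\mathbb EC_t-\mathbb E\ell_r=G\,\mathbb P(r_t=\bar r)+\mathbb E[\text{switch cost in slot }t]. \tag{5}$$

We use Wald's identity and three classical facts [14] about a random walk $S_n$ with integrable i.i.d. steps $Y$.

- If $\theta>0$ and $\mathbb Ee^{\theta Y}\le1$, then $\mathbb P(\sup_nS_n>z)\le e^{-\theta z}$ for $z\ge0$.
- If $\mathbb EY<0$, the first $n\ge1$ with $S_n\le0$ has finite mean.
- If $\mathbb EY>0$, then $\mathbb P(S_n>0\text{ for all }n\ge1)>0$.

An *excursion* runs the walk from zero until the first $n\ge1$ with $S_n\notin(0,h]$. It *succeeds* if $S_n>h$.

**Lemma 1.** *Let $Y\le\Delta\kappa$, $\mathbb EY<0$ and $\mathbb Ee^{\theta Y}=1$ with $\theta>0$. Uniformly in $h\ge0$, an excursion has mean length $\Theta(1)$ and success probability $\Theta(e^{-\theta h})$.*

*Proof.* The first two facts give the upper bounds, and the length is at least one. Tilt the step law by $e^{\theta Y}$. The tilted law $\tilde{\mathbb P}$ has positive mean, so
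$$\mathbb P(\text{success})=\tilde{\mathbb E}[e^{-\theta S_{\rm end}};\text{success}]\ge e^{-\theta(h+\Delta\kappa)}\,\tilde{\mathbb P}(S_n>0\text{ for all }n\ge1).\qquad\square$$

Fix $c>0$ and a level $r$ with $\mathbb Ed_r\le0$. Consider a schedule $(j_i)$ on an interval, with $k$ switches counting any final switch. Its *score* is
$$\sum_i\big(\ell_r(X_i)-\rho\ell_{j_i}(X_i)\big)-cWk .$$

**Lemma 2.** *Let $\theta<\infty$. Fix either endpoint of the interval and let the other vary. Uniformly in $0\le z\le MW$, the probability that some schedule has score above $z$ is at most $(1+o(1))e^{-\theta z}$.*

*Proof.* The constant schedule $r$ has negative score. The constant schedule $\bar r$ contributes at most $e^{-\theta z}$.

For the others, choose $\theta'<\theta$ with $\theta'(M+c)\ge\theta(M+c/2)$, and let
$$\varphi=\max\{\mathbb Ee^{\theta'\xi_r},e^{-\theta'\varepsilon c_L}\}<1.$$
A schedule with $k$ switches is specified by its first level and $k+1$ segment lengths. Markov's inequality and a union bound give a total of at most
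$$\sum_{k\ge1}2(1-\varphi)^{-k-1}e^{-\theta'(z+cWk)}=O\big(e^{-\theta'(z+cW)}\big)=O\big(e^{-\theta z-\theta cW/2}\big).\qquad\square$$

### B.2 Proofs of Theorem 1(a) and Proposition 1

Let $B'=B+\rho c_H$.

**Lemma 3.** *If a deterministic $(\rho,B)$-robust policy is at an exposed level $r$ in slot $t$, then $u_{\bar r}(t)\le B'-R_r$.*

*Proof.* Whenever the policy decides to leave a level $j$, the next arrival could be $0$. So at that moment, by (3),
$$u_i+w_j\le B'\quad\text{for both }i. \tag{6}$$

From slot $t+1$ on, supply $\hat x_j$ whenever the policy is at $j$. Say that a stay of $n$ slots at $j$ has *duration* $\sigma=n\delta_j$. Apart from switch costs, such a stay raises $u_{\bar j}$ by at least $a_j\sigma$ and lowers $u_j$ by at most $f_j\sigma$.

Since $a_r>0$, the policy must eventually leave $r$, and $u_{\bar r}$ does not fall before then. Now (6) gives $u_{\bar r}(t)\le B'-w_r$. This proves the lemma if $\bar r$ is safe.

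Suppose both levels are exposed, so that the policy switches forever. Let $u^n_j$ be the debts just before its $n$-th departure from $r$, for $n\ge0$. Let $\sigma_n$ and $\sigma'_n$ be the durations of the next stays at $\bar r$ and at $r$. Then
$$u^{n+1}_{\bar r}\ge u^n_{\bar r}+W-f_{\bar r}\sigma_n+a_r\sigma_n',\qquad u^{n+1}_r\ge u^n_r+W+a_{\bar r}\sigma_n-f_r\sigma'_n .$$
Eliminate $\sigma'_n$ by setting
$$s_n=\frac{f_r}{\rho}\,(u^n_{\bar r}-\rho w_{\bar r})+\frac{a_r}{\rho}\,u^n_r .$$
This gives
$$s_{n+1}-s_n\ge W-(K-1)\sigma_n. \tag{7}$$
The sequence $s_n$ is bounded, so $K>1$.

By (3), $u_r\ge u_{\bar r}-\rho w_{\bar r}$ always holds. Since $s_n$ is a convex combination of these two quantities,
$$u^n_{\bar r}-\rho w_{\bar r}\le s_n\le u^n_r.$$
Applying (6) at the departure from $\bar r$ gives $u^n_r+W+a_{\bar r}\sigma_n\le B'$. With $s^*=B'-W-D_{\bar r}$, inequality (7) therefore yields
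$$s_{n+1}-s_n\ge\frac{K-1}{a_{\bar r}}\,(s_n-s^*).$$
If $s_0>s^*$, the sequence diverges. Hence
$$u_{\bar r}(t)\le u^0_{\bar r}\le s^*+\rho w_{\bar r}=B'-w_r-(D_{\bar r}-\varepsilon w_{\bar r}).$$
Together with the first bound, this proves the lemma. $\square$

*Proof of Theorem 1(a).* We may assume $\theta<\infty$, so $r$ is exposed by (4). Divide time into consecutive excursions of the steps $\xi_r(X_t)$, with $h=B'-R_r$. Let $\pi=\Theta(e^{-\theta h})$ be their success probability.

The policy cannot be at $r$ throughout a successful excursion, since $u_{\bar r}$ would end above $h$, contrary to Lemma 3. Its level in the first slot is chosen before the excursion's arrivals. If that level is $\bar r$, the slot contributes $G$ to (5). If it is $r$, the policy pays $w_r$ during the excursion with conditional probability at least $\pi$.

By Wald's identity, $\Omega(T)$ excursions begin by time $T$ in expectation, and at most one is unfinished. Thus
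$$\mathcal E=\Omega(\min\{G,\ w_r\pi\}). \tag{8}$$
Since $B-R_r\ge w_{\bar r}$, the second term is the minimum for large $W$. $\square$

*Proof of Proposition 1.* Suppose both levels are exposed, and use the input of Lemma 3. Let $\tau=W/(K-1)$. By (7) and its counterpart for $\bar r$, the average duration of the stays at each level has limit inferior at least $\tau$.

Against the schedule that always uses the opposite level, each cycle adds $a_{\bar r}\sigma_n+a_r\sigma'_n-\varepsilon W$ to the debt. Boundedness forces $(2-K+\varepsilon)\tau\le\varepsilon W$, which fails for $1<K<2$.

At the end of a stay at $r$ of duration $\sigma$, we have $u_{\bar r}\ge w_{\bar r}+a_r\sigma$. Since the durations have supremum at least $\tau$, Lemma 3 gives $B'\ge w_{\bar r}+D_r+R_r$ for both $r$.

If only $r$ is exposed, entering it and receiving $\hat x_r$ gives $u_{\bar r}\ge w_{\bar r}$. Lemma 3 then gives $B'\ge W=B_0$. $\square$

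### B.3 Proofs of Theorem 1(b) and (c)

The *entry debts* $\hat u_j$ of a stay are the debts just before it, plus the cost of switching into it.

**Lemma 4.** *Under the hypotheses of Theorem 1, ALAP is $(\rho,B)$-robust. After $O(W)$ slots at a level, that level is released for the rest of the stay. For some constant $c>0$, every stay at an exposed level $r$ satisfies*
$$\hat u_{\bar r}\le h_r-1,\qquad \hat u_r-\rho w_r\le h_r-1-cW. \tag{9}$$

*Proof.* Suppose first that only $r$ is exposed. Both entry debts at $r$ are at most $w_{\bar r}\le h_r-3\Delta\kappa$, which gives (9). By (4) and the switching rule, both debts stay at most $y_r$ during the stay. Leaving adds $w_r$, so they remain at most $B$. At the safe level, the larger debt falls by at least $\min\{\varepsilon c_L,|a_{\bar r}|\delta_{\bar r}\}$ per slot until it reaches zero.

Now suppose both levels are exposed. We need three relations:

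1. $g_r\ge\max\{0,\ y_r-\rho w_{\bar r}\}$.
2. $g_{\bar r}+w_{\bar r}=h_r-a_r\tilde\tau$.
3. $0\le y_{\bar r}+w_{\bar r}-g_r=W+\tilde D_{\bar r}\le f_r\tilde\tau$.

Relations 2 and 3 follow from the definitions and $f_r=K-1+a_{\bar r}$. Also $g_r\ge0$, because $\tilde D_j-D_j\le2\Delta\kappa$ and $B\ge B_0+4\Delta\kappa$. To finish relation 1, let $e_j=\tilde D_j-\varepsilon w_j$. Since $K>2$,
$$e_H+e_L\le\varepsilon(\tilde\tau-W)+O(1)\le0.$$
Hence $g_r-(y_r-\rho w_{\bar r})=(-e_{\bar r})^+-e_r^+\ge0$.

We show by induction over stays that every stay at $r$ begins with
$$\hat u_{\bar r}\le g_{\bar r}+w_{\bar r},\qquad \hat u_r\le y_{\bar r}+w_{\bar r}.$$
The first stay does. Within a stay, let $\sigma$ be the running sum of $\ell_r(x_t)/(1+\gamma_r)$. We claim that
$$u_{\bar r}\le\min\{y_r,\ g_{\bar r}+w_{\bar r}+a_r\sigma\},\qquad u_r\le\max\{g_r,\ y_{\bar r}+w_{\bar r}-f_r\sigma\}.$$

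Before each slot of the stay, $u_{\bar r}\le h_r$, by relation 2 or by the switching rule. So (4) gives the first bound for $\tilde u_{\bar r}$. The second bound holds for $\tilde u_r$, which falls by $\varepsilon\ell_r$, that is, by $f_r$ times the increase in $\sigma$. The maximum in (3) preserves both bounds, because they are nonnegative and relation 1 gives
$$\tilde u_{\bar r}-\rho w_{\bar r}\le g_r,\qquad \tilde u_r-\rho w_r\le y_{\bar r}+w_{\bar r}-\rho w_r\le g_{\bar r}+w_{\bar r}\le y_r.$$
This proves the claim, and both bounds are at most $B$.

By relation 3, the level is released once $\sigma\ge\tilde\tau$, which takes $O(W)$ slots. By relation 2, $u_{\bar r}>h_r$ implies $\sigma>\tilde\tau$. So every departure has $u_r\le g_r$ and $u_{\bar r}\le y_r$. Adding $w_r$ gives the entry bounds for the next stay.

Finally, both $\hat u_{\bar r}$ and $\hat u_r-\rho w_r$ are at most $h_r-a_r\tilde\tau$, which gives (9). $\square$

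An *epoch* is the block of slots between consecutive updates of the leader. Its arrivals are independent of its leader.

**Lemma 5.** *Consider the first $n$ slots of an epoch whose leader $r$ has $\mathbb Ed_r\le0$. Suppose that stays at $r$ satisfy (9) and end only when $u_{\bar r}>h_r$, where $0<h_r\le MW$. Then the number $F$ of stays at $r$ that end in these slots has $\mathbb EF=O(1+ne^{-\theta h_r})$.*

*Proof.* Decrease $c$ so that $cW\le\min_jw_j$. Consider a stay that begins in slot $s$ of the epoch and ends after slot $t$. Some interval and schedule witness $u_{\bar r}(t)>h_r$. There are two cases.

*The interval starts after $s$.* The policy pays only $\ell_r$ on it, so the schedule has score above $h_r$. By Lemma 2, such a schedule exists with probability at most $2e^{-\theta h_r}$ for each $t$.

*The interval starts at or before $s$.* Let $j$ be the schedule's level in slot $s$. The part before the service in slot $s$ contributes at most $\hat u_j$. If $j=r$, the schedule must later leave $r$, which subtracts $\rho w_r$. For either value of $j$, (9) shows that its restriction to $[s,t]$ has score above $1$. The time $s$ is determined by earlier arrivals. So by Lemma 2, this has conditional probability at most $(1+o(1))e^{-\theta}\le q$ for a constant $q<1$.

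At most one stay is in progress when the epoch begins, and at most $F+1$ begin in these slots. Hence
$$\mathbb EF\le1+2ne^{-\theta h_r}+q(\mathbb EF+1),$$
which gives the result. If $\theta=\infty$, all scores are nonpositive almost surely, so $F\le1$. $\square$

*Proof of Theorem 1(b).* In an epoch with leader $r$, each departure from $r$ leads to at most two switches and $O(W)$ slots at $\bar r$. If $r$ is safe, there are no departures. By (5) and Lemmas 4 and 5, the expected excess in the first $n$ slots of the epoch is
$$O\big(W(1+ne^{-\theta h_r})\big).$$
For exposed $r$ we have $h_r=B-R_r-O(1)$.

There are $O(\log T)$ epochs up to time $T$. The probability of a wrong leader tends to zero by the law of large numbers, and (5) is always at most $W+\Delta\kappa$. Dividing by $T$ gives the result. $\square$

*Proof of Theorem 1(c).* Let $r$ be exposed, with $\mathbb E_\mu d_r\le0$. Capping arrivals at $\kappa_H$ preserves $d_r$ and does not decrease $\xi_r$. After capping, $\xi_r$ is an increasing affine function of $d_r\in[-\delta_{\bar r},\delta_r]$. Convexity therefore gives
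$$\mathbb E_\mu e^{\lambda\xi_r}\le\mathbb E_{\mu^\circ}e^{\lambda\xi_r}\qquad\text{for all }\lambda\ge0.$$
So Lemmas 2 and 5 hold with $\theta_r(\mu^\circ)$ in place of $\theta$, with constants independent of $\mu$. The proof of (b) now gives the upper bound. At a tie, apply it to whichever level leads.

For the lower bound, take an exposed level $r$ and shift the two masses of $\mu^\circ$ so that $r$ is better by $G=1/W$. The root of (2) is simple, so it changes by $O(1/W)$. The constants of Lemma 1 are uniform near $\mu^\circ$, because the mean return time and escape probability used there are monotone in the probability of the upward step. Now apply (8). $\square$

### B.4 Proof of Theorem 2

*(a)* Since $(K-2)W\ge\Delta\kappa$ for large $W$, we can choose $o_H,o_L=O(W)$ with
$$o_{\bar r}\ge o_r-\varepsilon w_r+a_rW+\delta_r\quad\text{for both }r.$$
When BLTN is at $r$ with counter $z$, set
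$$V_r=o_r-f_rz,\qquad V_{\bar r}=o_r-\rho w_r+a_rz.$$
We show that BLTN's cost minus $\rho$ times a schedule's cost is at most the change in $V_j$, where $j$ is the schedule's current level.

- *Service with $d_r\ge0$.* The counter rises by $d_r$. We have $\xi_r\le a_rd_r$ and $-\varepsilon\ell_r\le-f_rd_r$.
- *Service with $d_r<0$.* The counter changes by some $\Delta z\in[d_r,0]$. We have $\xi_r\le d_r\le a_r\Delta z$ and $-\varepsilon\ell_r\le-f_r\Delta z$.
- *BLTN switches.* Here $W<z\le W+\delta_r$, so $V_{\bar r}+w_r\le o_{\bar r}$ and $V_r+w_r\le o_{\bar r}-\rho w_{\bar r}$. The right sides are the new potentials.
- *The schedule switches,* processed after any switch by BLTN. Here $V_{\bar r}-V_r=\rho(z-w_r)\in[-\rho w_r,\rho w_{\bar r}]$.

All potentials are $O(W)$, so BLTN is $(\rho,O(W))$-robust.

On the input of Lemma 3, every full stay of BLTN has duration above $W$. So if BLTN is $(\rho,B)$-robust, that lemma gives
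$$B'\ge w_{\bar r}+a_rW+R_r\quad\text{for every exposed }r. \tag{10}$$
As $K>2$, this implies $B\ge B_0+\Omega(W)$.

*(b)* By Wald's identity, a stay at $\bar r$ has mean length at most $(W+\Delta\kappa)/G$. If $\theta_1=\infty$, BLTN never leaves $r$ and its excess is zero. Otherwise a stay at $r$ consists of excursions of $d_r$, with $h=W$, up to the first success. Its mean length is $\Theta(e^{\theta_1W})$ by Lemma 1. Each cycle has expected excess $\Theta(W)$, so the renewal-reward theorem gives the first claim.

If $\theta=\infty$, ALAP has zero excess. Otherwise $r$ is exposed, and $\xi_r\le a_rd_r$ gives $a_r\theta\ge\theta_1$. By (10),
$$\theta(B-R_r)\ge\theta w_{\bar r}+\theta_1W-O(1).$$
Now apply Theorem 1(b).

*(c)* Under $\mu^\circ$, $d_r$ has mean zero. The function $z\mapsto\mathbb E((z+d_r)^+)^2-z^2$ is therefore nondecreasing, and for $z\ge0$ it is at least $\mathbb E(d_r^+)^2>0$. By optional stopping, every stay has mean length $O(W^2)$. Each cycle costs $W$ in switches, so the excess is $\Omega(1/W)$. $\square$

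### B.5 Proof of Theorem 3

Let $p$ be the probability of using level $r$ given the past arrivals, and put $v=p-\varepsilon\gamma_r$. Moving from $v$ to $v'$ has expected switch cost at least
$$\psi(v,v')=w_r(v-v')^++w_{\bar r}(v'-v)^+.$$
The function $\psi$ satisfies the triangle inequality. Any sequence of probabilities can be realized at exactly this cost, by comparing the probability of $H$ with one fixed uniform random number.

Write $d=d_r(x)$ and note that $\rho-m=K$. By (1), the expected rent and service cost minus $\rho\ell_j(x)$ is at most the following, with equality at $\hat x_r$ and $\hat x_{\bar r}$:
$$\begin{array}{c|cc} & j=\bar r & j=r\\\hline d\ge0 & vd & (v-\rho)d\\ d<0 & -(K+v)|d| & (m-v)|d|\end{array} \tag{11}$$

**Lemma 6.** *Let $r$ be exposed. After every history, a randomized $(\rho,B)$-robust policy satisfies*
$$u_{\bar r}\le B-R'_r+w_r(1-p)+O(1).$$

*Proof.* We first show that after every history
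$$u_{\bar r}+w_rv\le B',\qquad u_r+w_{\bar r}(m-v)\le B'. \tag{12}$$
The first bound is immediate if $v\le0$. Otherwise fix $0<\eta<v$ and supply $\hat x_r$ repeatedly. By (11), the policy must eventually bring $v$ down to at most $\eta$, at switch cost at least $w_r(v-\eta)$. Until then every service increment is positive, except possibly the last, which is at least $-\rho c_H$. Let $\eta\to0$. The second bound is symmetric.

Since $v=a_r-(1-p)$, this proves the lemma for $m\le0$.

Let $m>0$. Start a reference point at $z=1/W$. In each further slot, after the policy has chosen $v$, act as follows:

- If $v>z$, supply $\hat x_r$ and replace $z$ by $\max\{1/W,\ z-K\delta_r/W\}$.
- If $v\le z$, supply $\hat x_{\bar r}$ and replace $z$ by $z+K\delta_{\bar r}/W$.

This input depends only on the policy's probabilities, so it is a fixed sequence. Let $U$ start at $u_{\bar r}$ and accumulate $C_t-\rho\ell_{\bar r}(x_t)$. Then $U\le B$ always. Define
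$$\Phi=U+\psi(v,z)+w_rz+\frac{Wz^2}{2K}.$$

The policy's move does not decrease $\Phi$, by the triangle inequality. In the first case, write the decrease of $z$ as $Kq/W$ with $0\le q\le\delta_r$. By (11), $\Phi$ then rises by at least $z(\delta_r-q)+Kq^2/(2W)$. In the second case it rises by at least $K\delta_{\bar r}^2/(2W)$. For fixed $W$, both amounts are bounded away from zero.

While $z<m$, the potential is bounded above. So $z$ eventually reaches $m$. At that time $z=m+O(1/W)$ and $v\le z$.

Since the last time that $z$ equalled $1/W$, no update has been clipped. The sum of $\ell_{\bar r}-\ell_r$ over that period is therefore $(Wz-1)/K$. A schedule that moves to $r$ at the start of that period shows that
$$u_r\ge U-\rho w_{\bar r}+\frac{\rho Wm}{K}-O(1).$$
Insert this into the second bound of (12), and use $\psi(v,z)=w_{\bar r}(z-v)$ and $\rho=K+m$. We obtain
$$B'\ge\Phi+\frac{Wm^2}{2K}-Kw_{\bar r}-O(1).$$
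Finally, $\Phi$ is at least its initial value, which is at least the original $u_{\bar r}+w_rv$. Together with (12), this proves the lemma. $\square$

*Proof of Theorem 3(a).* Assume $\theta<\infty$, so $r$ is exposed. At the end of any interval,
$$u_{\bar r}\ge\sum_i\xi_r(X_i)-\Delta\kappa\sum_i(1-p_i).$$
Use excursions with $h=B-R'_r+C$ for a large constant $C$. By Lemma 6, every successful excursion has $\sum_i(1-p_i)\ge1/(W+\Delta\kappa)$. By Lemma 1, successes occur at rate $\Theta(e^{-\theta h})$. Now apply (5). $\square$

For (b), let $\rho'=\rho-1/W$, and define $\varepsilon',K',m'$ from $\rho'$. For either level $r$, the *recovery rule* from $r$ is as follows.

- If $m'\le0$, it holds $p=\min\{1,\varepsilon'\gamma_r\}$.
- If $m'>0$, it uses $p=\varepsilon'\gamma_r+v$, starting at $v=0$. After each slot it replaces $v$ by the projection of $v-d_r(x_t)/\Lambda$ onto $[0,m']$, where $\Lambda=(W+2\Delta\kappa)/K'$.

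**Lemma 7.** *Let $\rho>1+1/(1+2A)$. On every initial segment, the rule's cost, including its first move, exceeds $\rho'$ times the cost of any schedule starting from $\bar r$ by at most $R'_r+O(1)$. On every subinterval its cost is at most $\rho'\,\mathrm{OPT}+B_1$, where $B_1=O(W)$ independently of $M$.*

*Proof.* The first move costs $a_r^+w_r+O(1)$. If $m'\le0$, every entry of (11), computed with $\rho'$, is nonpositive, and both claims follow.

Let $m'>0$. Charge each later move to the slot preceding it. This only overcharges initial segments, and it changes the cost of any interval by at most $W$. Define
$$V_{\bar r}(v)=-\frac{\Lambda v^2}{2}-(w_r+\Delta\kappa)v,\qquad V_r(v)=V_{\bar r}(v)+\rho'(\Lambda v-w_{\bar r}).$$

Suppose $d\ge0$ and the rule moves from $v$ to $v'\le v$. Then
$$vd+w_r(v-v')\le V_{\bar r}(v')-V_{\bar r}(v).$$
Indeed, without clipping $vd=\Lambda(v^2-v'^2)/2+(v-v')d/2$, and with clipping $v'=0$ and $vd\le\Delta\kappa\,v$. Subtracting $\rho'd\ge\rho'\Lambda(v-v')$ gives the corresponding inequality for $V_r$.

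The case $d<0$ is symmetric, because $dV_r/dv=\Lambda(m'-v)+w_{\bar r}+\Delta\kappa$.

The hypothesis on $\rho$ says that $m<K$, so $\Lambda m'\le W$ for large $W$. Hence $V_r-V_{\bar r}\in[-\rho'w_{\bar r},\rho'w_r]$, which accounts for the schedule's switches. Thus the rule's cost minus $\rho'$ times the schedule's cost is at most the change in potential.

The initial potential is $V_{\bar r}(0)=0$, and all potentials are $O(W)$. The largest is
$$\max\{0,V_r(m')\}=\Big(\frac{Wm^2}{2K}-Kw_{\bar r}\Big)^++O(1).\qquad\square$$

*Proof of Theorem 3(b).* Set $h_j=B-R'_j-\Gamma$ for a large constant $\Gamma$. The policy alternates between stays at a single level and recovery periods, beginning with a stay at $L$. A stay at $j$ ends when $u_{\bar j}>h_j$ or the leader is $\bar j$. The policy then runs the recovery rule from $j$ for $N=\lceil BW/c_L\rceil$ slots, and begins a stay at the current leader.

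Assume inductively that both entry debts of a stay at $j$ are at most $B_1+W$. If $M_0$ is large enough, (9) holds, and throughout the stay
$$u_{\bar j}\le h_j+\Delta\kappa,\qquad u_j\le h_j+\Delta\kappa-\rho w_{\bar j}.$$

Consider an interval ending $n$ slots into the next recovery period. If it starts within the period, it contributes at most $B_1$ to the debts. If it starts earlier, Lemma 7 bounds its contribution by
$$h_j+\Delta\kappa+R'_j+O(1)-\frac{nc_L}{W}\le B-\frac{nc_L}{W}.$$
The last term comes from $\rho-\rho'=1/W$. A schedule that enters the period at $j$ rather than $\bar j$ gains at most $\rho w_{\bar j}$, which the bound on $u_j$ offsets.

So the debts never exceed $B$, and they are at most $B_1$ after $N$ slots. The move to the leader costs at most $W$, which completes the induction.

Lemma 5 applies to the stays of this policy, and each recovery period contributes $O(W^2)$ to (5). Summing over epochs as in Theorem 1(b) gives excess $O\big(W^2e^{-\theta(B-R'_r)}\big)$. $\square$
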